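# Power Laws of Empirical Risk Minimization: Universal Rates at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Xu (2024) showed that realizable empirical risk minimization (ERM) has four universal rates: $e^{-n}$, $1/n$, $\ln(n)/n$ and arbitrarily slow. Lower bounds in that theory need only hold along a subsequence of sample sizes. The theory therefore does not say which learning curves occur, or whether a given class can exhibit a power law.

We develop the theory in which one distribution must produce the rate at every sample size. Our main result determines, for every infinite concept class, the exponents $\alpha$ for which some learning curve is of order $n^{-\alpha}$. They form an interval from $1/\lambda(\mathcal H)$ to $1$, where $\lambda(\mathcal H)$ is the growth rate of a new combinatorial structure called a *relay*. Every exponent inside this interval is produced by pure memorization of Zipf-distributed examples. Relays also characterize the regular rates of VC classes above $\ln\ln\ln(n)/n$, and the regular rates slower than all powers. Finally, the universal rates $\ln(n)/n$ and "arbitrarily slow" guarantee exactly $\ln\ln\ln(n)/n$ and $\ln(n)/n$ at every sample size.

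## 1 Introduction

Universal learning (Bousquet et al., 2021) was introduced to explain learning curves: the distribution is held fixed while the sample grows. Hanneke and Xu (2024) carried out this program for ERM in the realizable case and found four rates. Measured learning curves, however, are often power laws $n^{-\alpha}$ with $0<\alpha<1$ (Kaplan et al., 2020). In their classification, every class of infinite VC dimension falls into the single category of arbitrarily slow rates.

One might expect every class in that category to exhibit every power law. This is false. A universal lower bound is required to hold only infinitely often, and between two bad sample sizes the error may fall much further. A power law is a statement about all sample sizes at once. This leads to the following question.

**Question 1.** Given a concept class $\mathcal H$, which rates describe the learning curve of ERM, under a single distribution, at every sample size?

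Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. We make the usual measurability assumptions: points are measurable and $\mathcal H$ is image admissible Suslin. An *example* is a pair $z=(x,y)$, and $h$ *errs* on $z$ if $h(x)\ne y$. A distribution $P$ on examples is *realizable* if $\inf_{h\in\mathcal H}\operatorname{er}_P(h)=0$.

The version space $V_S$ consists of the concepts that make no error on the sample $S$. For $S_n\sim P^n$, put

$$
\operatorname{er}^*(S):=\sup_{h\in V_S}\operatorname{er}_P(h),\qquad
L_P(n):=\mathbb E[\operatorname{er}^*(S_n)],\qquad
F(n,\varepsilon):=\mathbb P(\operatorname{er}^*(S_n)>\varepsilon),
$$

with $\sup\emptyset=0$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for all large values of the argument. Their constants may depend on the class, the distribution and the rate.

**Definition 1 (Persistent and attained rates).** A rate $R(n)\to0$ is

- *persistent* for $\mathcal H$ if $L_P(n)\gtrsim R(n)$ for some realizable $P$;
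- *attained* by $\mathcal H$ if $L_P(n)\asymp R(n)$ for some realizable $P$.

**Remark 1.** Like Hanneke and Xu, we study worst-case ERM. Every ERM algorithm has expected error at most $L_P(n)$. The distributions we construct are countably supported, so for each of them one ERM algorithm has expected error at least $L_P(n)/2$ for all $n$.

### 1.1 Basic examples

These examples are verified in Appendix A and Lemma 8. In Examples 2–4, the domain is a disjoint union of finite sets $\mathcal X_k$, and $\mathcal X_{>k}:=\bigcup_{j>k}\mathcal X_j$.

**Example 1 (Power laws).** Fix $\lambda>1$. Let $\mathcal H_\lambda$ consist of the functions on $\{2,3,\dots\}$ that, for some integer $t\ge2$, equal $0$ below $t$ and $1$ above $t^\lambda$. Then $n^{-\alpha}$ is attained exactly when $1/\lambda\le\alpha\le1$.

**Example 2 (Infinite VC dimension and no power law slower than $1/n$).** Let $|\mathcal X_k|=k$ and
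$$\mathcal H_{\rm cube}:=\{\mathbb 1_{A\cup\mathcal X_{>k}}:k\ge1,\ A\subseteq\mathcal X_k\}.$$
The universal rate is arbitrarily slow. Yet every learning curve falls to $O(\ln(n)/n)$ infinitely often.

**Example 3 (A triple logarithm).** Let $|\mathcal X_k|=k$ and
$$\mathcal H_{\rm star}:=\{\mathbb 1_{\{x\}\cup\mathcal X_{>k}}:k\ge1,\ x\in\mathcal X_k\}.$$
This is Example 18 of Hanneke and Xu (2024), and its universal rate is $\ln(n)/n$. Its slowest persistent rate is $\ln\ln\ln(n)/n$.

**Example 4 (A continuum for VC classes).** Fix $\theta\in(0,1)$, let $|\mathcal X_k|=\lceil\exp(k^{\theta/(1-\theta)})\rceil$, and take the concepts $\mathbb 1_{\{x\}\cup\mathcal X_{>k+1}}$ with $k\ge 1$ and $x\in\mathcal X_k$. The VC dimension is at most two. For $\theta'>0$, the rate $(\ln n)^{\theta'}/n$ is attained exactly when $\theta'\le\theta$.

### 1.2 Main results

One structure accounts for these differences.

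**Definition 2 (Relay).** Let $B_1,B_2,\dots$ be disjoint, nonempty, finite sets of examples. They form a *VC-relay* if, for every $k$ and every $A\subseteq B_k$, some $h\in\mathcal H$ has exactly $A$ as its set of errors in
$$B_1\cup\dots\cup B_k\cup B_{k+1}.$$
They form a *star-relay* if this holds for all one-element sets $A\subseteq B_k$.

The *relay growth* $\lambda(\mathcal H)\in[1,\infty]$ is the supremum of the numbers $\lambda>1$ for which some VC-relay satisfies $\ln|B_k|\ge\lambda^k$ for all $k$. It is $1$ if there is no such number.

**Theorem 1 (Power laws of ERM).** Let $\mathcal H$ be infinite.

1. If $0<\alpha<1/\lambda(\mathcal H)$, then $n^{-\alpha}$ is not persistent.
2. If $1/\lambda(\mathcal H)<\alpha<1$, then $n^{-\alpha}$ is attained, under a Zipf distribution $P(z_i)\propto i^{-1/(1-\alpha)}$.
3. The rate $1/n$ is attained, and no rate $n^{-\alpha}$ with $\alpha>1$ is attained.

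Consequently,
$$
\inf_{P\text{ realizable}}\ \limsup_{n\to\infty}\frac{\ln(1/L_P(n))}{\ln n}=\frac1{\lambda(\mathcal H)}.
$$
Every value in $[0,1]$ occurs for some class of infinite VC dimension.

**Remark 2.** Under the distribution in part 2, $n^{-\alpha}$ is also the order of the expected mass of unseen examples. Worst-case ERM there does no better than memorization, up to a constant. Thus, if any ERM algorithm has learning curve $n^{-\alpha+o(1)}$ under any realizable distribution, the same class exhibits every exponent in $(\alpha,1)$ by memorization alone.

To treat other rates, we need mild regularity conditions.

**Definition 3 (Regular and slow rates).** A function $\psi:[1,\infty)\to[1,\infty)$ is *regular* if it is nondecreasing and unbounded, $\psi(1)=1$, and $\psi(u)/u$ is nonincreasing. A relay has *speed* $\psi$ if $|B_k|\to\infty$ and
$$\ln|B_k|\gtrsim\psi(\ln|B_1|+\dots+\ln|B_k|).$$
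A positive nonincreasing rate $R$ is *slow* if $R(2n)\gtrsim R(n)$ and, for some $1\le\rho<2$, $R(n^2)\ge R(n)^\rho$ for all large $n$.

Slow rates include $\exp(-\sqrt{\ln n})$, $1/\ln n$ and $1/\ln\ln n$. Power laws are the borderline case $\rho=2$.

**Theorem 2 (Near-linear and slow rates).** Let $\psi$ be regular. Within each part, the three statements are equivalent.

1. Suppose $\operatorname{VC}(\mathcal H)<\infty$ and $\psi(u)/\ln\ln u\to\infty$.
   - The rate $\psi(\ln n)/n$ is persistent.
   - This rate is attained.
   - $\mathcal H$ has a star-relay of speed $\psi$.
2. Suppose $\psi(u)/\ln u\to\infty$.
   - The rate $e^{a\psi(\ln n)}/n$ is persistent for some $a>0$.
   - This rate is attained for all sufficiently small $a>0$.
   - $\mathcal H$ has a VC-relay of speed $\psi$.
3. Suppose $R$ is slow.
   - $R$ is persistent.
   - $R$ is attained.
   - $\mathcal H$ has a VC-relay with $|B_k|\to\infty$ and $R(|B_{k+1}|)\le1/|B_k|$ for all $k$.

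The growth conditions in parts 1 and 2 mark real thresholds. At those thresholds, the eluder sequences of Hanneke and Xu, recalled in Section 2, already suffice.

**Theorem 3 (What the universal rates guarantee).**

1. If $\mathcal H$ has an infinite star-eluder sequence, then $\ln\ln\ln(n)/n$ is persistent.
2. If $\operatorname{VC}(\mathcal H)=\infty$, then $\ln(n)/n$ is persistent.

Both rates are optimal. For $\mathcal H_{\rm star}$ and $\mathcal H_{\rm cube}$ respectively, every realizable $P$ satisfies $\liminf_n L_P(n)/R(n)<\infty$, where $R$ is the stated rate.

The table compares the two theories for infinite classes.

| Universal rate | Slowest rate persistent for all such classes | Slower regular rates are governed by |
|---|---|---|
| $1/n$ | $1/n$ | none occur |
| $\ln(n)/n$ | $\ln\ln\ln(n)/n$ | star-relays |
| arbitrarily slow | $\ln(n)/n$ | VC-relays |

### 1.3 Related works

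**Universal learning.** Lower bounds for a fixed distribution at infinitely many sample sizes were studied by Schuurmans (1997) and Antos and Lugosi (1998). The same convention is used by Bousquet et al. (2021), by Hanneke and Xu (2024), and in the agnostic theories of Hanneke and Xu (2025) and Hanneke and Moran (2026). For unrestricted targets, arbitrarily slow lower bounds at every sample size are classical (Devroye et al., 1996, Theorem 7.2). The closest work to ours is Hanneke and Xu (2024). Relays strengthen their eluder sequences, and our lower bounds build on their use of decreasing masses, unseen tails and coupon collecting.

**Power laws.** The expected unseen mass of a Zipf distribution decays polynomially, a fact from the theory of infinite urn schemes (Karlin, 1967). Hutter (2021) proposed this as a model of scaling laws, and Michaud et al. (2023) developed a related model. Novikov (2026) gives a recent survey. These works compute the curve of a chosen model. Theorem 1 identifies the classes that contain the memorization model, and shows that no other mechanism lowers the infimum of the exponents of ERM.

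**Error bounds for ERM.** We use the double-sample argument of Vapnik and Chervonenkis (1971) and Blumer et al. (1989). The control of disagreement regions by stars is due to Hanneke and Yang (2015), and Hanneke (2016) applied it to ERM. Lemma 11 adapts these ideas.

## 2 Technical overview

Omit $B_{k+1}$ from the union in Definition 2 and require $|B_k|=k$. The result is the *VC-eluder* or *star-eluder sequence* of Hanneke and Xu, written in blocks. Requiring $|B_k|=1$ instead gives their *eluder sequence*. We use the following facts.

**Fact (Hanneke and Xu, 2024, Lemmas 8 and 9).** A class has an infinite eluder sequence if and only if it is infinite. It has an infinite VC-eluder sequence if and only if its VC dimension is infinite.

In a star-eluder or VC-eluder sequence, blocks can be deleted and shrunk freely, so their sizes can be prescribed at will. In a relay we can shrink blocks and delete an initial segment, but we cannot in general skip a block. This is why the growth of a relay carries information.

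*Proof sketch of Theorems 1–3.* Put decreasing masses on the blocks. For an eluder sequence, a single example from $B_{k+1}$ may eliminate all the concepts that err on $B_k$. The error can then collapse to about $1/n$. In a relay, these concepts survive until $B_{k+2}$ or a later block is sampled. By that time $B_{k+1}$ has mass much larger than $1/n$ and can sustain the error in turn.

Conversely, suppose $L_P(n)\gtrsim n^{-\alpha}$, and draw independent samples $Y_k$ of sizes $m_k$. Some concepts are correct on all samples up to $Y_{k+1}$, apart from half of $Y_k$, and still have error about $m_{k+1}^{-\alpha}$. They make many errors on that half as long as $m_{k+1}\ll m_k^{1/\alpha}$. Symmetrization turns these errors into a large shattered subset of $Y_k$, and these subsets form a relay. Shrinking each block to a fixed power of its size does not change the growth rate, so nothing is lost in the exponent.

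Near $1/n$ there are two further difficulties. First, the expected error may be dominated by rare events, which is the source of both rates in Theorem 3. Second, the failure probabilities in the extraction need not be summable. We handle this by choosing the samples successively, while controlling the expected remaining lifetime of the concepts needed at every later scale. ∎

## 3 Rates at every sample size

We derive the theorems from lemmas that are proved in Appendix B.

### 3.1 Power-law rates

**Lemma 1 (Extracting a VC-relay).** Let $P$ be realizable, let $m_k,K_k,b_k$ be positive integers, and put $N_k:=2(m_1+\dots+m_{k+1})$. Suppose that for all large $k$ there is $\varepsilon_k\in(0,1)$ with
$$
L_P(K_kN_k)\ge2\varepsilon_k,\qquad
K_k\ge k^2\ln(1/\varepsilon_k),\qquad
m_k\varepsilon_k\ge8\bigl(k+b_k\ln(2m_k+1)\bigr).
$$
Then for some $k_0$ there is a VC-relay $(B_k)_{k\ge k_0}$ with $|B_k|=b_k$.

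**Lemma 2 (Zipf distributions).** Let $0<\alpha<1$. If some VC-relay satisfies $\ln|B_k|\ge\alpha^{-k}$ for all $k$, then there is a realizable distribution with $P(z_i)\propto i^{-1/(1-\alpha)}$ and $L_P(n)\asymp n^{-\alpha}$.

**Lemma 3 (The linear rate).** Every infinite class attains $1/n$. If $L_P(n)=o(1/n)$, then $L_P$ decays at least exponentially.

*Proof of Theorem 1.* Parts 2 and 3 follow from Lemmas 2 and 3. For part 1, suppose $L_P(n)\gtrsim n^{-\alpha}$ with $0<\alpha<1$. Fix $1<\lambda<1/\alpha$ and set
$$
\eta:=\frac{1-\alpha\lambda}{3},\qquad
m_k:=\lceil e^{\lambda^k}\rceil,\qquad
b_k=K_k:=\lceil m_k^\eta\rceil,\qquad
\varepsilon_k:=m_k^{2\eta-1}.
$$
Since $N_k\lesssim m_k^\lambda$,
$$L_P(K_kN_k)\gtrsim m_k^{-\alpha(\lambda+\eta)}=\varepsilon_k\,m_k^{(1-\alpha)\eta}.$$
This gives the first condition of Lemma 1. The other two hold because every positive power of $m_k$ dominates $k^2\ln m_k$.

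We obtain a VC-relay with $\ln|B_k|\ge\eta\lambda^k$. Deleting enough initial blocks and reindexing removes the factor $\eta$. Hence $\lambda(\mathcal H)\ge\lambda$ for all $\lambda<1/\alpha$, that is, $\alpha\ge1/\lambda(\mathcal H)$.

The displayed formula follows from parts 1–3. Example 1 supplies all values in $(0,1)$, and Example 2 supplies $1$. The indicators of finite subsets of $\mathbb N$ supply $0$, since any disjoint blocks labelled $0$ form a VC-relay. ∎

### 3.2 Near-linear rates

A regular function satisfies $\psi(u)\le u$ and $\psi(Cu)\le C\psi(u)$ for $C\ge1$. It is also $1$-Lipschitz, because $\psi(v)-\psi(u)\le(v-u)\psi(u)/u$ for $v\ge u$.

**Lemma 4 (Curves from relays).** Let $\psi$ be regular. A class of finite VC dimension with a star-relay of speed $\psi$ attains $\psi(\ln n)/n$. A class with a VC-relay of speed $\psi$ attains $e^{a\psi(\ln n)}/n$ for all sufficiently small $a>0$.

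**Lemma 5 (Extracting a star-relay).** Let $\operatorname{VC}(\mathcal H)<\infty$, and let $\psi$ be regular with $\psi(u)/\ln\ln u\to\infty$. If $\psi(\ln n)/n$ is persistent, then $\mathcal H$ has a star-relay of speed $\psi$.

*Proof of Theorem 2, parts 1 and 2.* Attained rates are persistent, so part 1 follows from Lemmas 4 and 5.

For part 2, it remains to extract a relay when $L_P(n)\gtrsim e^{a\psi(\ln n)}/n$. We may assume $a\le1$. Put $m_1:=3$ and
$$
b_k=K_k:=\lceil e^{a\psi(\ln m_k)/5}\rceil,\qquad
m_{k+1}:=b_km_k,\qquad
\varepsilon_k:=b_k^2/m_k.
$$
Then $2\le b_k\le2m_k^{1/5}$, $k\le\log_2m_k$, and $b_k$ dominates every power of $\ln m_k$. Since $m_k\le K_kN_k\le4b_k^2m_k$, we have $L_P(K_kN_k)\gtrsim b_k^3/m_k$. All the conditions of Lemma 1 therefore hold. The resulting relay has speed $\psi$, because $\sum_{j\le k}\ln b_j\le\ln m_{k+1}\le2\ln m_k$ for large $k$. ∎

### 3.3 Slow rates

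A slow rate satisfies $R(n^{2^r})\ge R(n)^{\rho^r}$ for all $r\ge1$ and large $n$. Hence $R(n)=n^{-o(1)}$. In particular, for large $b$,
$$R(b')\le1/b\quad\Longrightarrow\quad b'\ge b^2.\tag{1}$$

**Lemma 6 (Slow curves from relays).** Let $R$ be slow. If some VC-relay satisfies $|B_k|\to\infty$ and $R(|B_{k+1}|)\le1/|B_k|$, then $R$ is attained.

*Proof of Theorem 2, part 3.* By Lemma 6, it suffices to extract a relay when $L_P\gtrsim R$. Take $b_1$ large, and let $b_{k+1}$ be the least integer with $R(b_{k+1})\le1/b_k$. By (1), $b_{k+1}\ge b_k^2$.

Choose $r$ with $\rho^r+4\le2^r$, and put
$$A:=2^r-1,\qquad m_k:=b_k^A,\qquad K_k:=b_k,\qquad\varepsilon_k:=b_k^{2-A}.$$
For large $k$ we have $K_kN_k\le4b_kb_{k+1}^A\le(b_{k+1}-1)^{2^r}$. Therefore
$$L_P(K_kN_k)\gtrsim R(b_{k+1}-1)^{\rho^r}\ge b_k^{-\rho^r}\ge b_k\varepsilon_k.$$
Also $m_k\varepsilon_k=b_k^2$, and $b_k$ grows at least doubly exponentially. Lemma 1 gives the relay. ∎

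### 3.4 Rates guaranteed by eluder sequences

**Lemma 7 (Lower bounds).** An infinite star-eluder sequence makes $\ln\ln\ln(n)/n$ persistent. An infinite VC-eluder sequence makes $\ln(n)/n$ persistent.

**Lemma 8 (Upper bounds).** Every distribution realizable for $\mathcal H_{\rm star}$ satisfies $\liminf_n nL_P(n)/\ln\ln\ln n\le1$. Every distribution realizable for $\mathcal H_{\rm cube}$ satisfies $\liminf_n nL_P(n)/\ln n\le2$.

*Proof of Theorem 3.* The lower bounds follow from Lemma 7 and the Fact in Section 2. The sets $\mathcal X_k$, labelled $0$, form a star-eluder sequence for $\mathcal H_{\rm star}$ and a VC-eluder sequence for $\mathcal H_{\rm cube}$. Lemma 8 then gives optimality. ∎

## 4 Conclusion and Future Directions

When a rate must hold at every sample size, the four universal rates of ERM give way to a continuum. Eluder sequences determine how large the error can be infinitely often, and the growth of relays determines how large it can remain.

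Two finer questions are left open. Theorem 1 does not decide in general whether the endpoint $1/\lambda(\mathcal H)$ is attained. Part 2 of Theorem 2 does not identify the best constant $a$, nor does it separate the rates $(\ln n)^c/n$ with $c>1$.

## Appendix A: Detailed examples

In Examples 1–4, only finitely many concepts assign the label $1$ to any given point. A relay provides infinitely many distinct concepts that are correct on any one of its blocks. Hence every relay for these classes has all labels $0$.

**Example 1.** Take $t_1$ large, and let $t_{k+1}:=\lfloor t_k^\lambda/2\rfloor$. The sets $\{t_k,\dots,2t_k-1\}$, labelled $0$, are disjoint. They form a VC-relay, witnessed by concepts with $t=t_k$. The numbers $v_k:=\ln t_k-\ln4/(\lambda-1)$ satisfy $v_{k+1}\ge\lambda v_k$, so $\ln t_k\ge\lambda^k$. Lemmas 2 and 3 give every exponent in $[1/\lambda,1]$.

Conversely, let $x_k$ be the largest point in block $k$ of any VC-relay. A concept that errs at $x_k$ has $t\le x_k$. One such concept vanishes on the next block, so $x_{k+1}\le x_k^\lambda$. Thus $\ln|B_k|\le\ln x_k\lesssim\lambda^k$ and $\lambda(\mathcal H_\lambda)=\lambda$. Theorem 1 excludes all other exponents.

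**Example 4.** Order any three points by the index of the set $\mathcal X_k$ containing them. No concept labels them $1,1,0$, so the VC dimension is at most two. The same argument applies to $\mathcal H_{\rm star}$.

Put $p:=\theta/(1-\theta)$. The sets $\mathcal X_k$, labelled $0$, form a star-relay. It has speed $u^{\theta'}$ for all $0<\theta'\le\theta$, since $(p+1)\theta=p$.

Now take any star-relay, and let $f(k)$ be the largest $j$ such that $B_k$ meets $\mathcal X_j$. The definition of a relay forces $f(k+1)\le f(k)+1$. Hence $\ell_k:=\ln|B_k|\lesssim k^p$.

Suppose this relay has speed $u^{\theta'}$ with $\theta'<1$, and put $u_k:=\ell_1+\dots+\ell_k$. By concavity,
$$u_k^{1-\theta'}-u_{k-1}^{1-\theta'}\ge(1-\theta')u_k^{-\theta'}\ell_k\gtrsim1.$$
Thus $\ell_k\gtrsim u_k^{\theta'}\gtrsim k^{\theta'/(1-\theta')}$, which forces $\theta'\le\theta$. Theorem 2 proves the claim for $\theta'<1$. Larger exponents are excluded because persistence passes to smaller rates.

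## Appendix B: Proofs

Every distribution supported on the blocks of a relay or an eluder sequence is realizable. Indeed, a witness for block $k$ is correct on all earlier blocks, whose total mass tends to one.

When we prescribe masses only for large indices, we start late enough that they sum to at most $1/2$, and put the remaining mass on one example of $B_1$. This example contributes an exponentially small term to the upper bounds. We apply Lemma 9 with $G\subseteq B_k$. The set $T$ is the part of the support after $B_{k+1}$ for a relay, and after $B_k$ for an eluder sequence.

### B.1 Omitted proofs in Section 3.1

*Proof of Lemma 1.* Draw independent samples $Y_k\sim P^{2m_k}$, and let $U_k$ consist of $Y_1,\dots,Y_{k-1}$ and $Y_{k+1}$. Since $L_P(n)\le\varepsilon+F(n,\varepsilon)$, Lemma 10 gives, for large $k$,
$$
F(N_k,\varepsilon_k)\ge F(K_kN_k,\varepsilon_k)^{1/K_k}\ge\varepsilon_k^{1/K_k}\ge1-k^{-2}.
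$$
Together, $U_k$ and the first half of $Y_k$ have at most $N_k$ entries. So with probability at least $1-k^{-2}$, some $h\in V_{U_k}$ with error above $\varepsilon_k$ is correct on that half.

Apply Lemma 11(a) to $V_{U_k}$, conditionally on $U_k$. The probability that $V_{U_k}$ shatters no $b_k$ entries of $Y_k$ is at most $k^{-2}+2e^{-k}$. By the Borel–Cantelli lemma, almost surely such a shattered set $B_k$ exists for all large $k$.

The witnesses for $B_k$ are correct on all earlier blocks and on $B_{k+1}$. Each example of $B_k$ is an error of some witness, so it lies in no earlier block. The blocks are therefore disjoint and form a VC-relay. ∎

*Proof of Lemma 2.* Put $\beta:=\alpha/(1-\alpha)$, $a_0:=0$, and $a_k:=\exp(\alpha^{-k})$ for $k\ge1$. Choose distinct examples $z_i\in B_k$ for the integers $i\in(a_{k-1},a_k]$. This is possible because $|B_k|\ge a_k$. Let $P(z_i)\propto i^{-1-\beta}$.

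For large $n$, put $m:=\lceil n^{1-\alpha}\rceil$, so that $m^{1+\beta}\asymp n$. Since $w(1-w)^n\le1/n$, Lemma 9(c) gives
$$L_P(n)\le\frac mn+\sum_{i>m}P(z_i)\lesssim n^{-\alpha}.$$

As $a_{k+1}/a_k\to\infty$, the interval $(m,3m]$ meets at most two of the intervals $(a_{k-1},a_k]$. Hence some $B_k$ contains a set $G$ of $m$ examples with indices in $(m,3m]$. Each has mass of order $1/n$.

Moreover $a_k>m$, so $a_{k+1}>m^{1/\alpha}$. The mass after $B_{k+1}$ is therefore $O(m^{-\beta/\alpha})=O(1/n)$, because $\beta/\alpha=1+\beta$. Lemma 9(a) gives $L_P(n)\gtrsim m/n\asymp n^{-\alpha}$. ∎

*Proof of Lemma 3.* As in Hanneke and Xu (2024, Lemma 3), put mass $2^{-i}$ on the $i$th example $z_i$ of an infinite eluder sequence. Lemma 9(a), with $G=\{z_i\}$ and $4n\le2^i<8n$, gives $L_P(n)\ge1/(16n)$. Lemma 9(c) gives $L_P(n)\le\sum_i2^{-i}\exp(-n2^{-i})\lesssim1/n$.

Now suppose $L_P(n)=o(1/n)$. A concept with error $\varepsilon\in(0,1/2]$ gives $nL_P(n)\ge n\varepsilon(1-\varepsilon)^n\ge1/8$ at $n=\lceil1/\varepsilon\rceil$. So all positive error rates are at least some $\varepsilon_0>0$, and
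$$\varepsilon_0F(n,0)\le L_P(n)\le F(n,0).$$
Thus $F(n,0)<1$ for some $n$, and Lemma 10 gives exponential decay. ∎

### B.2 Omitted proofs in Section 3.2

*Proof of Lemma 4.* Write $\ell_k:=\ln|B_k|$ and $u_k:=\ell_1+\dots+\ell_k$. Choose $c\in(0,1]$ with $\ell_k\ge c\psi(u_k)$ for large $k$, and let $0<a\le c/4$.

For each large integer $j$, we use a group $G_j$ of $s_j$ examples, each of mass $w_j$, where
$$
s_j:=\lceil e^{a\psi(j)}\rceil,\qquad
w_j:=\begin{cases}a\psi(j)e^{-j}/4&\text{for a star-relay},\\ e^{-j}&\text{for a VC-relay}.\end{cases}
$$
Place the groups with $u_{k-1}<j\le u_k$ disjointly in $B_k$. They fit for large $k$, since they need at most $2(\ell_k+1)e^{\ell_k/4}$ examples. In both cases $s_jw_j\le2e^{2a\psi(j)-j}$. Since $\psi$ is $1$-Lipschitz and $2a\le1/2$,
$$\sum_{j>u}s_jw_j\le6e^{2a\psi(u)-u}\qquad(u\ge1).\tag{2}$$

*Lower bounds.* Let $n$ be large, $j:=\lceil\ln n\rceil$, and $G_j\subseteq B_k$. By (2), the mass after $B_{k+1}$ is at most
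$$6e^{\ell_{k+1}/2-u_{k+1}}\le6e^{-u_k}\le6/n.$$
For a star-relay, $4nw_j\le\ln s_j$, so Lemma 9(b) gives $L_P(n)\gtrsim w_j\asymp\psi(\ln n)/n$. For a VC-relay, Lemma 9(a) gives $L_P(n)\gtrsim s_jw_j\asymp e^{a\psi(\ln n)}/n$.

*Upper bound for a VC-relay.* We use Lemma 9(c). The groups with $i\ge j$ have total mass $O(s_je^{-j})$, by the Lipschitz property. Those with $i<j$ contribute at most
$$s_je^{-j}\sum_{r\ge1}e^r\exp(-e^{r-1})=O(s_je^{-j}).$$

*Upper bound for a star-relay.* We split the error among three ranges of groups.

For $i\le j-4$, put $y_i:=nw_i$. Then $y_i\ge(a\psi(i)/4)e^{j-1-i}\ge4a\psi(i)$. The expected unseen mass of $G_i$ is at most
$$s_iw_ie^{-y_i}\le\frac2n\,y_ie^{-3y_i/4}\le\frac2n\,e^{-y_i/4}.$$
These terms sum to $O(1/n)$, because $y_i\ge(a/4)e^{j-1-i}$.

The groups with $i>j+\psi(j)$ have total mass at most $6/n$. This follows from (2) and $\psi(j+\psi(j))\le2\psi(j)$.

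The remaining groups contain $e^{O(\psi(j))}$ examples. By Sauer's lemma, $\mathcal H$ has $Q=e^{O(\psi(j))}$ error patterns on them. The sample avoids some pattern of mass above $\varepsilon$ with probability at most $Qe^{-n\varepsilon}$. On integrating, this range contributes at most $(1+\ln Q)/n\lesssim\psi(\ln n)/n$. ∎

*Proof of Lemma 5.* Let $d\ge1$ bound the VC dimension. Suppose $L_P(n)\ge c\psi(\ln n)/n$ for large $n$, where $0<c\le1$. Put
$$\delta:=\frac1{100},\qquad t(m):=\frac{c\delta}4\psi(\ln m).$$
Call $m$ *good* if $F(m,t(m)/m)\ge1-\delta$.

**Step 1: good sample sizes have short gaps.** Let $n$ be large and $K(n):=\lceil\delta^{-1}\ln\ln n\rceil$. Suppose none of the integers $\lfloor n/r\rfloor$, $1\le r\le K(n)$, is good. By Lemma 10,
$$F(n,2rt(n)/n)\le(1-\delta)^r\qquad(0\le r\le K(n)).$$
By the VC bound in Appendix C, $F(n,C\ln(n)/n)\le1/n$ for some $C=C(d)$. Integrating $F(n,\cdot)$ gives
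$$
nL_P(n)\le\frac{2t(n)}\delta+(1-\delta)^{K(n)}C\ln n+1\le\frac c2\psi(\ln n)+C+1.
$$
This is impossible for large $n$. So $[n/(2K(n)),n]$ contains a good integer.

Choose a large good $M_0$. Given $M_k$, put
$$
t_k:=t(M_k),\qquad\varepsilon_k:=t_k/M_k,\qquad
b_k:=\lceil e^{t_k/(100d)}\rceil,\qquad m_k:=\lfloor M_k/4\rfloor.
$$
We have $b_k\le M_k$. The assumption $\psi(u)/\ln\ln u\to\infty$ then gives $2K(b_kM_k)\le b_k^{1/2}$. We can therefore choose a good $M_{k+1}$ with
$$b_k^{1/2}\le M_{k+1}/M_k\le b_k.\tag{3}$$
The sequences $t_k$ and $b_k$ are nondecreasing, and their first terms are as large as we wish.

**Step 2: remaining lifetime.** For a fixed finite sample $U$, define
$$\Lambda_k(U):=\sum_{i=0}^{M_k-1}\mathbb P\bigl(\operatorname{er}^*(U\cup S_i)>\varepsilon_k\bigr).$$
Since $M_k$ is good, $\Lambda_k(\emptyset)\ge(1-\delta)M_k$. Adding examples can only decrease $\Lambda_k$. Averaging over an added sample $Y\sim P^m$ shifts the range of summation by $m$. Hence
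$$
\Lambda_k(U)-\Lambda_k(U\cup Y)\ge0,\qquad
\mathbb E[\Lambda_k(U)-\Lambda_k(U\cup Y)]\le m.\tag{4}
$$

**Step 3: one link of the relay.** We use samples $Y_k$ of size $m_{k-1}$, for $k\ge1$. Let $E_k$ be the event that $Y_k$ contains a star of size $b_k$ (see Appendix C) for the version space of $Y_{<k}\cup Y_{k+1}$.

Fix $Y_{<k}=U$ with $\Lambda_k(U)\ge(1-2\delta)M_k$, and draw $Y_k$ and $Y_{k+1}$ independently from $P$. We claim that
$$\mathbb P(E_k\text{ fails})\le5\delta.\tag{5}$$

Extend $Y_k$ by fresh examples to a sample $W$ of size $2m_k$. The first half of $W$ and the sample $Y_{k+1}$ together have $2m_k\le M_k/2$ entries. The summands of $\Lambda_k(U)$ are nonincreasing, so
$$\mathbb P\bigl(\operatorname{er}^*(U\cup S_{2m_k})\le\varepsilon_k\bigr)\le4\delta.$$
Apply Lemma 11(b) to $V_{U\cup Y_{k+1}}$, conditionally on $Y_{k+1}$, and note that $m_k\varepsilon_k\ge t_k/5$. The probability that $W$ contains no star of size $6b_k^2$ is at most
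$$4\delta+e^{-t_k/40}+C_d(6b_k^2)^d\,2^{-t_k/20}\le4.5\delta.$$
The last inequality holds for large $M_0$, since $1/50<(\ln2)/20$.

If such a star exists, fix one and permute $W$ uniformly at random. This preserves the law of $W$. By (3), $m_{k-1}/(2m_k)\ge1/(3b_k)$. The number of star entries that land in the first $m_{k-1}$ positions is therefore hypergeometric with mean at least $2b_k$. Its variance is at most its mean. By Chebyshev's inequality, it is below $b_k$ with probability at most $2/b_k\le\delta/2$. This proves (5).

**Step 4: the infinite relay.** We choose $Y_1,Y_2,\dots$ successively so that, for every $k$:

- (i) $\Lambda_j(Y_{<k})-\Lambda_j(Y_{\le k})\le\delta2^{k-j}M_j$ for all $j>k$;
- (ii) given $Y_{\le k}$, a random $Y_{k+1}$ violates $E_k$ with probability at most $1/3$;
- (iii) $E_{k-1}$ holds, if $k\ge2$.

Suppose $Y_{<k}$ has been chosen, and draw $Y_k$ at random. By (3), (4) and Markov's inequality, (i) fails with probability at most
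$$
\sum_{j>k}\frac{2^{j-k}m_{k-1}}{\delta M_j}\le\frac1\delta\sum_{r\ge1}\bigl(2b_0^{-1/2}\bigr)^r\le\frac16.
$$
The earlier instances of (i) give $\Lambda_k(Y_{<k})\ge(1-2\delta)M_k$. By (5) and Markov's inequality, (ii) fails with probability at most $15\delta$. The preceding instance of (ii) shows that (iii) fails with probability at most $1/3$. These bounds sum to less than one, so a suitable $Y_k$ exists.

All the events $E_k$ hold for the resulting sequence. Their stars $B_k$ form a star-relay, with disjointness as in Lemma 1. By (3),
$$\sum_{j\le k}\ln|B_j|\le2\ln M_{k+1}\le4\ln M_k.$$
Since $\ln|B_k|\gtrsim\psi(\ln M_k)$, the relay has speed $\psi$. ∎

### B.3 Omitted proofs in Section 3.3

*Proof of Lemma 6.* Write $b_k:=|B_k|$. By (1), $b_{k+1}\ge b_k^2$ for large $k$. For large $i$, let $n_i$ be the least integer with $R(n_i)\le2^{-i}$, and note that $n_i\ge2^i$.

Let $G_i$ consist of $\lceil2^{-i}n_i\rceil$ examples, each of mass $1/n_i$. Its total mass lies in $[2^{-i},2^{1-i}]$. Place the groups with $b_{k-3}<2^i\le b_{k-2}$ disjointly in $B_k$. For these indices $n_i\le b_{k-1}$, so the groups need at most $b_{k-1}\log_2b_{k-2}\le b_k$ examples.

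Given large $n$, choose $i$ with $2^{-i}<R(n)\le2^{1-i}$, and let $G_i\subseteq B_k$. Then $n<n_i\le b_{k-1}$. The mass after $B_{k+1}$ is at most $4/b_{k-1}\le4/n$. Lemma 9(a) gives
$$L_P(n)\ge2^{-i}(1-5/n)^n\gtrsim R(n).$$

For the upper bound, extend $R$ by $R(x):=R(\max\{1,\lfloor x\rfloor\})$. Then $R(x/2)\le CR(x)$ for some $C$ and all $x>0$. The groups with $n_i>x$ have total mass at most $4R(x)$. Split the groups with $n_i\le n$ into the ranges $n2^{-r}<n_i\le n2^{1-r}$. Lemma 9(c) bounds the contribution of all groups by
$$4R(n)+4\sum_{r\ge1}C^rR(n)\exp(-2^{r-1})\lesssim R(n).\qquad∎$$

### B.4 Omitted proofs in Section 3.4

*Proof of Lemma 7.* Recall that the block sizes may be prescribed freely.

*Star-eluder sequences.* For large $k$, put $J:=2^k$. Let $B_k$ consist of:

- for each integer $j\in(J/2,J]$, a group $G_j$ of $\lceil\sqrt{\ln j}\rceil$ examples, each of mass $w_j:=e^{-j}(\ln\ln j)/8$;
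- a reserve group of $\lceil e^{4\sqrt J}\rceil$ examples, each of mass $\sqrt J\,e^{-J}$.

The later groups $G_j$ have total mass $O(\sqrt{\ln J}\,(\ln\ln J)\,e^{-J})$, and the later reserves have total mass $o(e^{-J})$. For large $k$, the mass $\tau$ after $B_k$ therefore satisfies
$$\tau\le(\ln J)^{3/4}e^{-J}.$$

Given large $n$, let $j:=\lceil\ln n\rceil$, and choose $k$ with $j\in(J/2,J]$. Both $G_j$ and the reserve of $B_k$ satisfy the hypotheses of Lemma 9(b).

If $n\tau\le1$, the group $G_j$ gives $L_P(n)\gtrsim w_j\asymp\ln\ln\ln(n)/n$. Otherwise $e^J(\ln J)^{-3/4}<n\le e^J$, and the reserve gives
$$
nL_P(n)\ge\frac{\sqrt J}{2(\ln J)^{3/4}}\exp\bigl(-2(\ln J)^{3/4}\bigr)=J^{1/2-o(1)}\gtrsim\ln\ln\ln n.
$$

*VC-eluder sequences.* For large $k$, spread mass $p_k:=\exp(-2^k)$ uniformly on a block of size at least $1/p_k$. Each example has mass at most $p_k^2=p_{k+1}$, and the later blocks have mass at most $2p_k^2$. By Lemma 9(a),
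$$L_P(n)\ge p_k(1-3p_k^2)^n\ge p_k\exp(-6np_k^2).$$
Take the largest $k$ with $p_k\ge\ln(n)/(24n)$, so that $np_k^2<\ln(n)/24$. If $np_k^2\le1$, the bound is at least $e^{-6}p_k$. Otherwise it is at least $n^{-1/2}n^{-1/4}$. In both cases $L_P(n)\gtrsim\ln(n)/n$. ∎

*Proof of Lemma 8.* Suppose $P$ gives positive mass to an example labelled $1$. Once that example is seen, the version space lies in a fixed finite class, so $L_P$ decays exponentially. The same conclusion holds if $P$ has finite support. We may therefore assume that all labels are $0$ and that $\tau_k:=P(\mathcal X_{>k})$ is positive for all $k$. Note that $\tau_k\to0$.

For $\mathcal H_{\rm cube}$, once the sample meets $\mathcal X_{>k}$, all consistent concepts vanish outside $\mathcal X_{>k}$. Hence $L_P(n)\le\tau_k+e^{-n\tau_k}$. Taking $n=\lceil\tau_k^{-1}\ln(1/\tau_k)\rceil$ gives $nL_P(n)\le(2+o(1))\ln n$.

For $\mathcal H_{\rm star}$, a consistent concept has error $P(x)+\tau_j$, where $x\in\mathcal X_j$ and the sample misses both $x$ and $\mathcal X_{>j}$. The tails are nested. So the largest mass of an unseen tail exceeds $\varepsilon$ with probability at most $e^{-n\varepsilon}$, and its mean is at most $1/n$.

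Next consider a region of mass at most $q$, where $nq\ge e$. For $\varepsilon\ge1/n$, it contains an unseen point of mass above $\varepsilon$ with probability at most $(q/\varepsilon)e^{-n\varepsilon}\le nqe^{-n\varepsilon}$. Its heaviest unseen point therefore has expected mass at most $(1+\ln(nq))/n$.

For $x\in\mathcal X_{>k}$, apply this with $q=\tau_k$. A point $x\notin\mathcal X_{>k}$ can contribute only if $\mathcal X_{>k}$ is unseen, which has probability at most $e^{-n\tau_k}$. Conditioning on this event can only lower the probability that such a point is unseen, so the estimate with $q=1$ still applies. Thus, when $n\tau_k\ge e$,
$$nL_P(n)\le2+\ln(n\tau_k)+e^{-n\tau_k}(1+\ln n).$$
At $n=\lceil\tau_k^{-1}\ln\ln(1/\tau_k)\rceil$, the right side is $\ln\ln\ln n+O(1)$. ∎

## Appendix C: Technical lemmas

We use two classical results for a class of VC dimension at most $d$, where $d\ge1$.

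- **Sauer's lemma** (Sauer, 1972): the class has at most $(N+1)^d$ error patterns on any $N$ examples.
- **The VC bound** (Blumer et al., 1989): for $n\ge\max\{d,8/\varepsilon\}$, we have $F(n,\varepsilon)\le2(2en/d)^d\,2^{-n\varepsilon/2}$.

**Lemma 9 (Unseen examples).** Let $P$ be supported on a countable set $Z$. Let $G,T\subseteq Z$ be disjoint, with $G$ finite and $\tau:=P(T)$. Call $A\subseteq G$ *available* if some concept has exactly $A$ as its set of errors in $Z\setminus T$.

- (a) If all subsets of $G$ are available, then $L_P(n)\ge\sum_{z\in G}P(z)(1-\tau-P(z))^n$.
- (b) Suppose all one-element subsets of $G$ are available and have the same mass $w\in(0,1/4]$. If $\tau\le1/2$ and $\ln|G|\ge4nw$, then $L_P(n)\ge(w/2)(1-\tau)^n$.
- (c) In all cases, $L_P(n)\le\sum_{z\in Z}P(z)(1-P(z))^n$.

*Proof.* For (a), if the sample misses $T$, some consistent concept errs on every unseen example of $G$. For (c), a consistent concept can err only on unseen examples.

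For (b), condition on the sample missing $T$. Each example of $G$ then has probability $w'\le2w$. The number $N$ of unseen examples of $G$ satisfies $\mathbb EN\ge|G|e^{-4nw}\ge1$. Since $(1-2w')^n\le(1-w')^{2n}$, we have $\mathbb EN^2\le\mathbb EN+(\mathbb EN)^2$. Hence $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge1/2$. On this event, some consistent concept has error at least $w$. ∎

**Lemma 10 (Submultiplicativity).** The function $F$ is nonincreasing in each argument, and $F(n+m,\varepsilon)\le F(n,\varepsilon)F(m,\varepsilon)$.

*Proof.* Monotonicity is immediate. A concept that is correct on $n+m$ examples is correct on the first $n$ and on the last $m$, and these two samples are independent. ∎

A set of entries of a sample is a *star* for a class $\mathcal G$ if, for each of these entries, some $h\in\mathcal G$ errs on it and on none of the others.

**Lemma 11 (Random swaps).** Let $\mathcal G$ be a fixed version space, $W\sim P^{2m}$, and $t:=m\varepsilon$. Let $E$ be the event that some $h\in\mathcal G$ with $\operatorname{er}_P(h)>\varepsilon$ is correct on the first half of $W$.

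- (a) The probability that $E$ holds and $\mathcal G$ shatters no $b$ entries of $W$ is at most $e^{-t/8}+(2m+1)^b\,2^{-t/2}$.
- (b) If $\operatorname{VC}(\mathcal G)\le d$, the probability that $E$ holds and $W$ contains no star of size $s$ is at most $e^{-t/8}+C_ds^d\,2^{-t/4}$. Here $C_d$ depends only on $d$.

*Proof.* Let $E'$ be the event that some concept in $\mathcal G$ makes no error on the first half and at least $t/2$ errors on the second. Conditioning on the first half and applying Chernoff's bound gives $\mathbb P(E\setminus E')\le e^{-t/8}$.

Now swap entries $i$ and $m+i$ with probability $1/2$, independently for each $i\le m$. This preserves the law of $W$ and the existence of shattered sets and stars. A fixed error pattern with $r$ entries lands entirely in the second half with probability at most $2^{-r}$.

In case (a), Sauer's lemma allows at most $(2m+1)^b$ patterns. A union bound proves the claim.

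In case (b), fix $r$. Choose a minimal family of $r$-element patterns whose union is the union of all $r$-element patterns. Each member has an entry that belongs to no other member, and these entries form a star. The union therefore has at most $sr$ entries. By Sauer's lemma, there are at most $(sr+1)^d$ patterns of size $r$. The union bound now gives
$$\sum_{r\ge t/2}(sr+1)^d\,2^{-r}\le s^d\,2^{-t/4}\sum_{r\ge0}(r+1)^d\,2^{-r/2},$$
and the last series is the constant $C_d$. ∎
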